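\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tth}{\tilde{\theta}}

\title{\bf Without Recorded Data, Lyapunov-Based Adaptive Regulation of a Linear Plant Can Be Arbitrarily Slow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyapunov-based adaptive regulators drive the state to zero without excitation, and concurrent learning adds recorded data to make the convergence exponential. We ask what rate remains when the data are removed, and show that in general none does. We construct a fully actuated linear time-invariant plant with two unknown parameters, under a linear certainty-equivalence controller, with the following property. For every admissible twice continuously differentiable Lyapunov function and every adaptation gain, an open set of initial conditions produces infinitely many bursts whose peaks decay as $(\log t)^{-7/2}$. For a second plant of the same kind, with the standard quadratic Lyapunov function and any gain, every prescribed rate of decay is violated by some solution. No noise, disturbance or reference signal is present. In contrast, if all entries of the state matrix of a fully actuated linear plant are estimated, with a gain of a particular product form, then the classical law gives exponential convergence of the state from every initial condition.
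\end{abstract}

\section{Introduction}
The Lyapunov design of adaptive controllers goes back to Parks \cite{Parks} and extends to nonlinear systems through adaptive control Lyapunov functions \cite{KKK}. It guarantees that the state is square integrable and tends to zero. Square integrability bounds the regret \cite{Boffi}, but it does not say how large the state can be at a given late time. Much work has therefore gone into modifications that provide an exponential rate, including concurrent learning \cite{Chowdhary,Parikh}, exponentially growing gains \cite{Song}, and regulation-triggered identification \cite{KKK20}. Cohen and Belta \cite{CB} use concurrent learning in their exponentially stabilizing adaptive control Lyapunov functions (ES-aCLFs). They prove asymptotic convergence for any recorded data and exponential convergence once the data are rich. With no data, their update law is the classical one.

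This leaves open whether the data improve the behavior of the system or only its analysis. If the estimate converges to a value at which the frozen closed loop is exponentially stable, then the state converges exponentially without data, and one might expect this for almost every initial condition. Krsti\'c \cite{Krstic96} showed, for a class of adaptive stabilizers, that limits with an unstable linearization are reached only from a null set. Related genericity questions for universal stabilizers are studied in \cite{Townley96,Mareels}. The closest negative result is due to Townley \cite{Townley99}, who used a plant with a quadratic nonlinearity to show that non-stabilizing limits can attract an open set; see also \cite{Lamooki}. It is also known that the classical law has no exponential estimate that is uniform in the initial condition \cite{Jenkins,KKK20}, which does not prevent each solution from converging exponentially. Recurrent bursting is usually attributed to a lack of excitation combined with noise or other perturbations \cite{Anderson}. We know of no earlier result that excludes a polynomial rate, even for almost all solutions, in the ideal regulation problem for linear time-invariant plants.

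Here we show that the classical law has no rate in this setting. Our examples are fully actuated linear plants with two unknown parameters, under the controller that cancels the estimated uncertainty. For the first plant, and for every admissible $C^2$ Lyapunov function and every gain, an open set of solutions converges only logarithmically (Theorem~\ref{thm:log}). Along these solutions, freezing the estimate at any late time leaves an unstable loop. For the second plant, with the standard quadratic Lyapunov function and any gain, solutions converge arbitrarily slowly (Theorem~\ref{thm:none}). We then prove that, for fully actuated linear plants, estimating the whole state matrix with a gain of a particular form makes the state converge exponentially from every initial condition (Theorem~\ref{thm:full}). Thus a controller that uses the known structure of the uncertainty can lose a rate that it would have had by ignoring that structure.

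\section{Mathematical Preliminaries}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+Y(x)\theta+g(x)u,
\end{equation}
with state $x\in\R^n$, control $u$, and unknown constant $\theta\in\R^p$. The maps $f,Y,g$ are locally Lipschitz, $f(0)=0$, and $Y(0)=0$. We write $\hat\theta$ for an estimate, $\tth\coloneqq\theta-\hat\theta$ for its error, and $L_fV\coloneqq\nabla V^\top f$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

\begin{definition}[\cite{CB}]
A $C^1$ function $V$ is an \emph{ES-aCLF} for \eqref{eq:sys} if there are $c_1,c_2,c_3>0$ such that $c_1\|x\|^2\le V(x)\le c_2\|x\|^2$ and, for all $(x,\hat\theta)$, the inequality
\begin{equation}\label{eq:clf}
L_fV(x)+L_YV(x)\hat\theta+L_gV(x)u\le-c_3V(x)
\end{equation}
has a solution $u$.
\end{definition}

A history stack stores integrals $\mathcal Y_j$ of $Y(x(t))$ over past time windows. Put $\Lambda(t)\coloneqq\sum_j\mathcal Y_j^\top\mathcal Y_j$. The vector $\Lambda\tth$ can be computed from recorded states and inputs, and the update law of \cite{CB} is
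\begin{equation}\label{eq:law}
\dot{\hat\theta}=\Gamma L_YV(x)^\top+\gamma\Gamma\Lambda(t)\tth,
\end{equation}
where $\Gamma=\Gamma^\top\succ0$ and $\gamma>0$. We call \eqref{eq:law} with $\Lambda\equiv0$ the \emph{classical law}.

\begin{theorem}[{\cite[Lem.~2 and Thm.~3]{CB}}]\label{thm:CB}
Let $V$ be an ES-aCLF and let a locally Lipschitz controller satisfy \eqref{eq:clf}. Under \eqref{eq:law}, $(x,\tth)$ is bounded and $x(t)\to0$. If $\Lambda(t)\succeq\underline\lambda I$ for some $\underline\lambda>0$ and all large $t$, then $(x,\tth)$ tends to zero exponentially.
\end{theorem}

The proof shows that $V+\frac12\tth^\top\Gamma^{-1}\tth$ has derivative at most $-c_3V$, so $x$ is also square integrable. We study the special case
\begin{equation}\label{eq:plant}
\dot x=Ax+Y(x)\theta+u,\qquad u=-Y(x)\hat\theta,
\end{equation}
where $A$ is Hurwitz and $Y(x)=[\,B_1x\ \ B_2x\,]$ for constant matrices $B_1,B_2$.

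\begin{definition}
A \emph{tuning} for \eqref{eq:plant} consists of a matrix $\Gamma=\Gamma^\top\succ0$ and a $C^2$ function $V$ such that, for some $c_1,c_2,c_3>0$,
\[
c_1\|x\|^2\le V(x)\le c_2\|x\|^2,\quad \nabla V(x)^\top Ax\le-c_3V(x).
\]
It is \emph{standard} if $V(x)=x^\top Px$ with $A^\top P+PA=-I$.
\end{definition}

For every tuning, $V$ is an ES-aCLF and the controller in \eqref{eq:plant} satisfies \eqref{eq:clf}. With $\mathcal A(\tth)\coloneqq A+\tth_1B_1+\tth_2B_2$, the classical law gives the closed loop
\begin{equation}\label{eq:loop}
\dot x=\mathcal A(\tth)x,\qquad \dot{\tth}=-\Gamma Y(x)^\top\nabla V(x).
\end{equation}
These equations do not involve $\theta$, so the results below hold for every value of the true parameter.

\section{Linear Plants With Recurrent Bursts}
This section constructs plants with two slow modes, each of which destabilizes the other while it is being stabilized. The parameter error will stay in a cusp with tip $(1,0)$, on which we use the coordinates
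\[
\rho\coloneqq\tth_1-1,\qquad s\coloneqq\tth_2/\rho^2 .
\]
After a change of time, the two modes will have growth rates $m(s)$ and $m(-s)$, where
\begin{equation}\label{eq:m}
m(s)\coloneqq(8-s)(2s+3).
\end{equation}
This function satisfies $m(6)=30$, $m(-6)=-126$, and $\int_{-6}^6m=0$. Informally, the first mode grows at $s=6$ until adaptation moves $s$ downward. Because the integral vanishes, this mode dies out at $s=-6$, where the second mode is unstable. Each mode decays faster than it later grows, so the waits between bursts lengthen geometrically, as they do near an attracting heteroclinic cycle \cite{May}. Since the cusp is narrow, each burst makes little progress toward its tip.

To realize these rates, let $d\in\{1,2\}$ and let $R(s)=\sum_{j=0}^DR_js^j$, $D\ge1$, be a $d\times d$ matrix polynomial with
\begin{equation}\label{eq:Rpos}
R(s)+R(s)^\top\succ0\quad\text{for }s\in\{-1,0,1\}.
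\end{equation}
For each sign $\sigma=\pm1$, put $v\coloneqq\sigma\tth_2$. \emph{Block $\sigma$} has states $a\in\R^d$ and $z_{ij}\in\R^d$, where $i,j\ge0$ and $i+2j\le2D$, and dynamics
\begin{equation}\label{eq:block}
\begin{aligned}
\dot z_{00}&=-z_{00}+(\rho+2v)a,\\
\dot z_{0j}&=-z_{0j}+vz_{0,j-1}, && j\ge1,\\
\dot z_{ij}&=-z_{ij}+\rho z_{i-1,j}, && i\ge1,\\
\dot a&=\tfrac\kappa2(1-2v)\textstyle\sum_{j=0}^DR_jz_{2D-2j,j},
\end{aligned}
\end{equation}
with a constant $\kappa\in(0,1]$. We write $a_\sigma$ when the block matters. For frozen $a$ and $\tth$, the steady state of $z_{ij}$ is
\[
\bar z_{ij}\coloneqq(\rho+2v)\rho^iv^ja.
\]
Let $M(\tth_1,\tth_2)$ be the block diagonal matrix of the two blocks. It is affine in $\tth$, so
\begin{equation}\label{eq:A}
\mathcal A(\tth)\coloneqq\operatorname{diag}\big(M(\tth_1,\tth_2),\,M(\tth_2,\tth_1)\big)
\end{equation}
defines $A,B_1,B_2$, with $n=4d((D+1)^2+1)$. The state of the second half of \eqref{eq:A} is denoted by $y$. This half is needed only to cover all gains $\Gamma$.

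\begin{lemma}\label{lem:hurwitz}
For all small $\kappa>0$, the matrices $M(0,0)$ and $M(0,1)$ are Hurwitz. In particular, $A$ is Hurwitz.
\end{lemma}

\begin{proof}
At these points $\rho=-1$ and $v\in\{-1,0,1\}$. For $\kappa=0$, a block has a semisimple zero eigenvalue of multiplicity $d$, and its other eigenvalues equal $-1$. The first-order perturbation of the zero eigenvalue is obtained by substituting $\bar z$ into the last line of \eqref{eq:block}. The small eigenvalues are therefore those of $-\frac\kappa2(1-2v)^2R(v)$, up to $o(\kappa)$. They have negative real parts by \eqref{eq:Rpos}.
\end{proof}

Let $\eta\coloneqq10^{-4}$. Let $h$ be the continuous function that equals $0$ for $s\le3.95$, equals $100$ for $s\ge4$, and is affine in between.

\begin{definition}\label{def:plants}
\emph{Plant I} has $d=1$ and $R=m$, so that $D=2$ and $n=40$. \emph{Plant II} has $d=2$ and a fixed matrix polynomial $R$, provided by the Weierstrass theorem, such that
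\[
\left\|R(s)-\begin{bmatrix}m(s)&-1\\1&m(s)-h(s)\end{bmatrix}\right\|\le\frac\eta2
\quad\text{for }|s|\le7.
\]
Both satisfy \eqref{eq:Rpos}, and in both $\kappa$ is fixed as in Lemma~\ref{lem:hurwitz}.
\end{definition}

For the rest of this section, fix either Plant I with any tuning or Plant II with a standard tuning. Exchanging the two parameters and the two halves of \eqref{eq:A} leaves the plant unchanged and preserves both classes of tunings. We may therefore assume $\Gamma_{22}\ge\Gamma_{11}$, which gives $|\Gamma_{12}|<\Gamma_{22}$.

Let $H\coloneqq\nabla^2V(0)$. The definition of a tuning implies
\begin{equation}\label{eq:H}
-x^\top HAx\ge c_1c_3\|x\|^2.
\end{equation}
Let $I_\sigma,J_\sigma:\R^d\to\R^n$ be the inclusions into the coordinates $a$ and $z_{00}$ of block $\sigma$ in the first half of \eqref{eq:A}, and put $x_c\coloneqq I_+a_++I_-a_-$. There are $\beta_\sigma>0$ with
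\[
-a^\top I_\sigma^\top HAI_\sigma a=\beta_\sigma\|a\|^2\quad\text{for all }a\in\R^d.
\]
For $d=1$ this follows from \eqref{eq:H}, and for a standard tuning $\beta_\sigma=1$. Define the normalized energies, a progress variable, and a new time by
\[
E_\sigma\coloneqq\frac{(2\Gamma_{22}+\sigma\Gamma_{12})\beta_\sigma\|a_\sigma\|^2}{\kappa\rho^{2D+3}},\qquad E\coloneqq E_++E_-,
\]
\[
w\coloneqq\rho-\frac{\Gamma_{12}}{\Gamma_{22}}\tth_2,\qquad d\tau\coloneqq\kappa\rho^{2D+1}dt.
\]
A prime denotes $d/d\tau$. For Plant II, $\alpha_\sigma\in\R$ is a continuous polar angle of $a_\sigma$. For Plant I we set $\alpha_\sigma\equiv0$.

Let $\|y\|_*^2$ be a strict quadratic Lyapunov function for $M(0,1)$. In each block, define
\[
e_{ij}\coloneqq\frac{z_{ij}-\bar z_{ij}}{\rho^{1+i+2j}\|a\|}.
\]
Given $\varepsilon,\rho_0>0$, consider the sets
\[
\begin{aligned}
\mathcal W\coloneqq\{&0<\rho\le\rho_0,\ |s|\le7,\ E_\pm\le300\},\\
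\mathcal T\coloneqq\{&\rho>0,\ a_\pm\ne0,\ \|y\|_*<\varepsilon\|x_c\|,\\
&\|e_{ij}\|<8^{i+j}\varepsilon\text{ in both blocks}\}.
\end{aligned}
\]
The set $\mathcal T$ is open and is invariant under scaling of $x$. The next lemma reduces \eqref{eq:loop} to a few scalar inequalities.

\begin{lemma}\label{lem:reduce}
There is $K\ge1$ such that the following holds if first $\varepsilon$ and then $\rho_0$ are chosen small enough. A solution of \eqref{eq:loop} starting in $\mathcal T\cap\mathcal W$ stays in $\mathcal T$ for as long as it stays in $\mathcal W$. During this time, $\rho/2\le w\le2\rho$ and
\begin{gather}
\big|(\log E_\sigma)'-m(\sigma s)+h(\sigma s)\sin^2\alpha_\sigma\big|\le\eta,\label{eq:E}\\
|s'+E_+-E_-|\le\eta E+K\sqrt{E_+E_-},\label{eq:s}\\
K^{-1}E\le(1/w)'\le KE,\label{eq:w}\\
K^{-1}Ew^{2D+3}\le\|x\|^2\le KEw^{2D+3}.\label{eq:x}
\end{gather}
For Plant II, in addition,
\begin{equation}\label{eq:angle}
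\big|2\alpha_\sigma'-1+h(\sigma s)\sin\alpha_\sigma\cos\alpha_\sigma\big|\le\eta.
\end{equation}
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ below depend on the plant and the tuning, but not on small $\varepsilon$ and $\rho_0$. On $\mathcal T\cap\mathcal W$ we have $\|z_{ij}\|=O(\rho^{1+i+2j})\|a\|$. Hence
\begin{equation}\label{eq:xc}
\|x-x_c\|=O(\varepsilon+\rho)\|x_c\|,\quad \|x_c\|^2\asymp E\rho^{2D+3}.
\end{equation}
Since $|w-\rho|\le7\rho^2$, this proves $\rho/2\le w\le2\rho$ and \eqref{eq:x}. It also gives $\|\dot{\tth}\|=O(\|x\|^2)=O(\rho^5)$. Moreover $\|\dot a\|=O(\rho^3)\|a\|$, so $a$ cannot reach zero. Differentiating $e_{ij}$ and using these bounds yields
\[
\begin{aligned}
\dot e_{00}&=-e_{00}+O(\rho),\\
\dot e_{0j}&=-e_{0j}+\sigma s\,e_{0,j-1}+O(\rho), && j\ge1,\\
\dot e_{ij}&=-e_{ij}+e_{i-1,j}+O(\rho), && i\ge1.
\end{aligned}
\]
At a first time when $\|e_{ij}\|=8^{i+j}\varepsilon$, the derivative of $\|e_{ij}\|$ would be at most $-\varepsilon/8+O(\rho)<0$, which is impossible. For $\tth$ near $(1,0)$, Lemma~\ref{lem:hurwitz} shows that $\|y\|_*$ decays at a fixed exponential rate, whereas $\log\|x_c\|$ changes at rate $O(\rho^3)$. Thus the solution stays in $\mathcal T$.

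The last line of \eqref{eq:block} now reads
\[
a_\sigma'=\tfrac12R(\sigma s)a_\sigma+O(\varepsilon+\rho)\|a_\sigma\|.
\]
Also $\rho'/\rho=O(\rho E)$, by \eqref{eq:xc}. Together with Definition~\ref{def:plants}, these relations give \eqref{eq:E} and \eqref{eq:angle}.

It remains to compute the update law. From \eqref{eq:block},
\[
AI_\sigma=-J_\sigma,\qquad B_1I_\sigma=J_\sigma,\qquad B_2I_\sigma=2\sigma J_\sigma.
\]
Put $\phi_\sigma\coloneqq x_c^\top HJ_\sigma a_\sigma$. Then
\[
\begin{aligned}
\phi_\sigma&=\beta_\sigma\|a_\sigma\|^2+O(\|a_+\|\|a_-\|),\\
\phi_++\phi_-&=-x_c^\top HAx_c\asymp\|x_c\|^2,
\end{aligned}
\]
where the last step uses \eqref{eq:H}. Since $\nabla V(x)=Hx+o(\|x\|)$, \eqref{eq:xc} gives
\[
Y(x)^\top\nabla V(x)=\begin{bmatrix}\phi_++\phi_-\\2\phi_+-2\phi_-\end{bmatrix}+o(1)\|x_c\|^2,
\]
where $o(1)$ tends to zero uniformly as $\varepsilon,\rho_0\to0$. Multiplication by $-\Gamma$ yields
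\[
\begin{aligned}
\dot{\tth}_2&=-\textstyle\sum_\sigma\sigma(2\Gamma_{22}+\sigma\Gamma_{12})\phi_\sigma+o(1)\|x_c\|^2,\\
\dot w&=-\tfrac{\det\Gamma}{\Gamma_{22}}(\phi_++\phi_-)+o(1)\|x_c\|^2.
\end{aligned}
\]
The second relation proves \eqref{eq:w}. The first proves \eqref{eq:s}, because $s'=\dot{\tth}_2/(\kappa\rho^{2D+3})-2s\rho'/\rho$.
\end{proof}

By \eqref{eq:w}, $w$ decreases and $1/w$ grows at most linearly in $\tau$. A solution starting in $\mathcal T\cap\mathcal W$ with $w<\rho_0/2$ can therefore leave $\mathcal W$ only through the bounds on $s$ or $E_\pm$. While it stays in $\mathcal W$, an interval is bounded in $\tau$ if and only if it is bounded in $t$. We now follow such a solution through one burst. Set
\[
\delta\coloneqq\frac1{10K},\qquad Q\coloneqq166\cdot\frac{14}\delta,
\]
and let $\mathcal G\coloneqq\{\alpha\in\R:|\sin\alpha|\le0.1\}$.

\begin{definition}
A state in $\mathcal T\cap\mathcal W$ with $w<\rho_0/2$ is \emph{primed for $\sigma$ with depth $L\ge4Q$} if
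\[
5.5\le\sigma s\le6.5,\qquad E_\sigma=\delta e^{-L},\qquad E_{-\sigma}\le\delta.
\]
For the solution from this state, the \emph{wait} lasts until $E_\sigma$ first equals $\delta$. The solution \emph{stalls} if this never happens. Otherwise the \emph{burst} lasts until $E_\sigma$ next equals $\delta$. A wait and the following burst form a \emph{cycle}, whose \emph{active} block is $\sigma$.
\end{definition}

\begin{lemma}\label{lem:cycle}
Let a solution start from a state primed for $\sigma$ with depth $L$, and measure lengths in $\tau$.
\begin{enumerate}
\item During the wait, $5<\sigma s<7$. If $\alpha_\sigma$ starts in $\mathcal G$, then it stays in the same component of $\mathcal G$ during the wait, and the wait has length at most $L/15$.
\item A finite wait has length at least $L/40$ and ends with $\alpha_\sigma\in\mathcal G$ and $E_\sigma'>0$.
\item The burst after a finite wait has length at most $14/\delta$, contains a time with $E_\sigma\ge100$, and ends with $E_\sigma'<0$. The whole cycle lies in $\mathcal T\cap\mathcal W$ and satisfies $10\le\int E\,d\tau\le15$.
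\item The cycle ends in a state primed for $-\sigma$ with depth at least $2L$. For Plant I, the new depth is at most $12L$ if $E_{-\sigma}=\delta$ initially.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $17\le m\le39$ on $[5,7]$ and $-165\le m\le-91$ on $[-7,-5]$. By \eqref{eq:E}, $|(\log E_\pm)'|\le166$ throughout $\mathcal T\cap\mathcal W$.

Consider first the maximal initial interval on which $5<\sigma s<7$ and $E_\sigma<\delta$. On it,
\[
(\log E_{-\sigma})'\le-90,\qquad(\log E_\sigma)'\le40.
\]
For Plant II, suppose that $\sigma s\ge4$ and that $|\sin\alpha_\sigma|$ and $|\cos\alpha_\sigma|$ are both at least $0.1$. By \eqref{eq:angle}, $\alpha_\sigma$ then moves toward the nearest multiple of $\pi$ at speed at least $4$. In particular, each component of $\mathcal G$ is forward invariant while $\sigma s\ge4$. Our interval thus splits into three consecutive parts, some possibly empty:
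\begin{itemize}
\item a part with $|\cos\alpha_\sigma|<0.1$, where $(\log E_\sigma)'\le-59$;
\item a transition of length at most $1/2$;
\item a part with $\alpha_\sigma\in\mathcal G$, where $(\log E_\sigma)'\ge15$.
\end{itemize}
For Plant I only the third part occurs. It follows that
\[
\int E\,d\tau\le\delta\big(\tfrac1{90}+\tfrac1{59}+\tfrac12+\tfrac1{15}\big)<\delta.
\]
By \eqref{eq:s}, $|s'|\le2KE$, so $s$ changes by at most $0.2$. The interval is therefore the whole wait. In the first two parts $\log E_\sigma$ increases by at most $20<L$, so a finite wait ends in the third part. This proves 1) and 2). At the end of a finite wait, $E_{-\sigma}\le\delta e^{-9L/4}$.

For the burst, put $\xi\coloneqq\sigma s$, with initial value $\xi_0\in(5,7)$. Consider the maximal interval on which
\[
\delta\le E_\sigma\le300,\quad -6.5\le\xi\le7,\quad E_{-\sigma}\le\eta^2\delta/K^2.
\]
On it, \eqref{eq:s} gives
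\begin{equation}\label{eq:xi}
|\xi'+E_\sigma|\le3\eta E_\sigma.
\end{equation}
So $\xi$ decreases and the interval has length at most $14/\delta$. Consequently $\log E_{-\sigma}$ changes by at most $Q\le L/4$, and
\begin{equation}\label{eq:dormant}
E_{-\sigma}\le\delta e^{-2L}<\eta^2\delta/K^2.
\end{equation}
Using $\xi$ as the independent variable, \eqref{eq:E} and \eqref{eq:xi} give
\[
\Big|\frac{dE_\sigma}{d\xi}+m(\xi)-h(\xi)\sin^2\alpha_\sigma\Big|\le0.06.
\]
While $\xi\ge4$ we have $h\sin^2\alpha_\sigma\le1$, so $E_\sigma$ increases with time. The total contribution of $h\sin^2\alpha_\sigma$ is at most $3$ on $[4,7]$ and at most $5$ on $[3.95,4]$. Let
\[
U(\xi)\coloneqq\int_0^\xi m=24\xi+\tfrac{13}2\xi^2-\tfrac23\xi^3.
\]
Integration gives
\begin{equation}\label{eq:balance}
-9\le E_\sigma-\delta-\big(U(\xi_0)-U(\xi)\big)\le1.
\end{equation}
On $[-7,7]$, the function $U$ decreases to $U(-1.5)>-20$ and then increases. Furthermore,
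\[
\begin{gathered}
199<U(\xi_0)<258,\qquad U(4)<158,\\
U(-5.5)<176,\qquad U(-6.5)>301.
\end{gathered}
\]
Hence \eqref{eq:balance} implies that $E_\sigma<300$, that $E_\sigma>\delta$ for $\xi\in[-5.5,4]$, and that $E_\sigma\ge100$ at $\xi=0$. It also excludes $\xi=-6.5$. The interval must end with $E_\sigma=\delta$ and $-6.5<\xi<-5.5$, where $E_\sigma'<0$. It is therefore the burst. During it, $\xi$ decreases by an amount between $10.5$ and $13.5$, so \eqref{eq:xi}, \eqref{eq:dormant} and the estimate for the wait give the bounds on $\int E\,d\tau$. This proves 3).

By \eqref{eq:dormant}, the final state is primed for $-\sigma$ with depth at least $2L$. For Plant I with $E_{-\sigma}=\delta$ initially, the new depth is at most $166L/15+Q\le12L$.
\end{proof}

\section{Logarithmic and Arbitrarily Slow Convergence}
Solutions of Plant I cannot stall, so a primed solution completes infinitely many cycles. This gives our first main result.

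\begin{theorem}\label{thm:log}
For Plant I and every tuning, there is a nonempty open set $\mathcal O\subset\R^{40}\times\R^2$ such that every solution of \eqref{eq:loop} starting in $\mathcal O$ has the following properties.
\begin{enumerate}
\item The state satisfies
\[
0<\limsup_{t\to\infty}\,(\log t)^{7/2}\|x(t)\|<\infty.
\]
\item The error $\tth(t)$ has a limit $\tth_\infty$, the matrix $\mathcal A(\tth_\infty)$ is singular, and $\|\tth(t)-\tth_\infty\|\asymp1/\log t$ for large $t$.
\item For all large $t$, the matrix $\mathcal A(\tth(t))$ has a positive eigenvalue.
\end{enumerate}
Moreover, for every $\tth_0$ in a nonempty open set, the volume fraction of states $x_0$ in the ball $\|x_0\|\le r$ with $(x_0,\tth_0)\in\mathcal O$ tends to one as $r\to0$.
\end{theorem}

\begin{proof}
Let $\mathcal O$ be the set of initial conditions whose solutions enter the interior of the set of states primed for $+$. It is open by continuous dependence. By Lemma~\ref{lem:cycle}, such a solution completes cycles $k=1,2,\dots$, whose initial depths satisfy $2L_k\le L_{k+1}\le12L_k$ for $k\ge2$. The constants below may depend on the solution.

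By \eqref{eq:w} and Lemma~\ref{lem:cycle}, $\rho\asymp w\asymp1/k$ on cycle $k$. This cycle has length $\asymp L_k$ in $\tau$, and hence length $\asymp k^5L_k$ in $t$. Therefore $\log t\asymp k$ on cycle $k$ for large $k$. By \eqref{eq:x}, the maximum of $\|x\|^2$ on this cycle is $\asymp k^{-7}$, which proves 1). Since $\|\tth-(1,0)\|\asymp\rho$ and $\mathcal A(1,0)I_\sigma=0$, we obtain 2).

At $\tth=(1,0)$, block $\sigma$ has a simple zero eigenvalue, and all its other eigenvalues equal $-1$. For $0<\rho\le\rho_0$ and $|s|\le7$, it thus has a simple real dominant eigenvalue $\lambda_\sigma$, which tends to zero uniformly as $\rho_0\to0$. By \eqref{eq:block}, its eigenvector has $a\ne0$ and
\begin{equation}\label{eq:eig}
\begin{aligned}
z_{ij}&=(1+\lambda_\sigma)^{-1-i-j}\bar z_{ij},\\
\lambda_\sigma&=\tfrac\kappa2\rho^5\big(m(\sigma s)+o(1)\big).
\end{aligned}
\end{equation}
Since $m(|s|)\ge17$, one of $\lambda_\pm$ is positive. This proves 3).

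Finally, take any $\tth_0$ with $0<\rho<\rho_0/4$ and $5.5<s<6.5$. For small $\rho_0$, the eigenvectors \eqref{eq:eig} satisfy $\|e_{ij}\|<\varepsilon$, and the frozen $y$-subsystem decays faster than $e^{\lambda_\pm t}$. Let $x_0$ have a nonzero component along both eigenvectors, which excludes only two hyperplanes. Then $(e^{\mathcal A(\tth_0)t_0}x_0,\tth_0)\in\mathcal T$ for some $t_0$. Because $\|\dot{\tth}\|=O(\|x\|^2)$, the solution from $(rx_0,\tth_0)$ satisfies
\[
x(t_0)/r\to e^{\mathcal A(\tth_0)t_0}x_0,\quad\tth(t_0)\to\tth_0\quad\text{as }r\to0.
\]
For all small $r$, its state at $t_0$ is in $\mathcal T$ and has arbitrarily small $E_\pm$. It is thus an interior primed state, and $(rx_0,\tth_0)\in\mathcal O$. The last claim follows by dominated convergence.
\end{proof}

Theorem~\ref{thm:log} excludes every polynomial rate, even after a null set of initial conditions is discarded. To exclude all rates we use Plant II. There the active block is a saddle during the wait, while the other block rotates. A solution close to a stall waits for a long time, and the resulting rotation lets us place the next cycle close to a stall as well.

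\begin{theorem}\label{thm:none}
For Plant II and every standard tuning, there is $\tth_0\in\R^2$ with the following property. For every $r>0$ and every function $\psi:[0,\infty)\to(0,\infty)$ with $\psi(t)\to0$, there is $x_0$ with $\|x_0\|<r$ such that the solution of \eqref{eq:loop} from $(x_0,\tth_0)$ satisfies
\[
\limsup_{t\to\infty}\frac{\|x(t)\|}{\psi(t)}=\infty.
\]
\end{theorem}

\begin{proof}
Let $\tth_0$ have $\rho=\rho_0/8$ and $s=6$. For $\nu\in[0,\pi]$, consider the initial state
\[
a_+=r_0(\cos\nu,\sin\nu),\quad a_-=r_0(1,0),\quad z=\bar z,\quad y=0,
\]
with $\alpha_+(0)=\nu$ and $\alpha_-(0)=0$. For small $r_0$, all these states have norm less than $r$ and are primed for $+$. By \eqref{eq:w},
\begin{equation}\label{eq:wk}
1/w\le1/w(0)+15Kk\quad\text{on cycle }k.
\end{equation}
By \eqref{eq:x} and Lemma~\ref{lem:cycle}, there are therefore $b_k>0$, independent of $\nu$, such that $\|x\|\ge b_k$ at some time in the $k$th burst whenever that burst occurs. Choose $T_k\ge k$ so that $\psi(t)\le b_k/k$ for all $t\ge T_k$.

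Waits and bursts end at transversal crossings of the level $\delta$. Hence the set of $\nu$ that complete $k$ cycles is relatively open. On this set the end times of all phases, and the angles at those times, are continuous in $\nu$. Let $\varphi_k(\nu)$ be the angle of the active block at the start of cycle $k$.

We construct nested compact intervals $\mathcal I_k$ such that every $\nu\in\mathcal I_k$ completes $k-1$ cycles, and the values of $\varphi_k$ at the two endpoints are different multiples of $\pi$. Start with $\mathcal I_1=[0,\pi]$, and suppose that $\mathcal I_k$ is given.

By Lemma~\ref{lem:cycle}, the endpoints do not stall in cycle $k$, and their waits end with the active angle in different components of $\mathcal G$. Some $\nu\in\mathcal I_k$ must stall in this cycle. Otherwise the active angle at the end of the wait would be a continuous map from $\mathcal I_k$ into $\mathcal G$ that meets two components. The stalling values form a closed set. Let $\nu_*$ be the smallest one.

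Every $\nu<\nu_*$ in $\mathcal I_k$ completes cycle $k$. By continuous dependence, the length of its $k$th wait tends to infinity as $\nu\uparrow\nu_*$. This holds in $t$ and, by \eqref{eq:wk}, also in $\tau$. Now follow the angle of the inactive block. At the start of cycle $k$ it is bounded on $\mathcal I_k$. During the wait its value of $h$ is zero, so by \eqref{eq:angle} it increases at rate at least $1/3$. During the burst it changes by at most $26\cdot14/\delta$. This block is active in cycle $k+1$, so
\[
\varphi_{k+1}(\nu)\to\infty\quad\text{as }\nu\uparrow\nu_*.
\]
We can thus choose $\mathcal I_{k+1}\subset\mathcal I_k$ to the left of $\nu_*$, with the required endpoint values, and so close to $\nu_*$ that the $k$th burst begins after time $T_k$ for all $\nu\in\mathcal I_{k+1}$.

Take $\nu\in\bigcap_k\mathcal I_k$. For every $k$, its solution has a time $t_k\ge T_k$ with $\|x(t_k)\|\ge b_k\ge k\psi(t_k)$.
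\end{proof}

\begin{remark}
In Theorem~\ref{thm:none}, the plant, the controller, the tuning and the initial estimate are all fixed before $\psi$ is given. The conclusion $x(t)\to0$ of Theorem~\ref{thm:CB} therefore cannot be strengthened to $\|x(t)\|=O(\psi(t))$, even if $\psi$ may depend on all of these and the implied constant may depend on the solution.
\end{remark}

\begin{remark}
Both plants are specially constructed. The proofs use the cusp and the fact that the blocks interact only through the estimate. We make no claim about generic plants, single-input plants, or other controllers satisfying \eqref{eq:clf}, such as the minimum-norm controller of \cite{CB}.
\end{remark}

\section{Exponential Convergence With an Unstructured Estimate}
We now let the controller treat every entry of the state matrix as unknown. Consider
\begin{equation}\label{eq:full}
\dot x=Ax+\Theta x+u,\quad u=-\hat\Theta x,\quad\dot{\hat\Theta}=xx^\top\Gamma_0,
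\end{equation}
where $A$ is Hurwitz, $\Theta\in\R^{n\times n}$, and $\Gamma_0=\Gamma_0^\top\succ0$. Let $A^\top P+PA=-I$. Then \eqref{eq:full} is the classical law for $\theta=\operatorname{vec}\Theta$, $V=\frac12x^\top Px$, and $\Gamma=\Gamma_0\otimes P^{-1}$. The proof below reduces it to a matrix Riccati equation. Related matrix equations occur in the analysis of anti-Hebbian filters \cite{Kohonen}.

\begin{theorem}\label{thm:full}
For every $\Theta$ and every initial condition of \eqref{eq:full}, there are $C,\lambda>0$ such that $\|x(t)\|\le Ce^{-\lambda t}$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Assume $x(0)\ne0$. By Theorem~\ref{thm:CB} and the comment after it, $x$ tends to zero and is square integrable. Thus $S(t)\coloneqq\int_t^\infty xx^\top$ is finite and $\hat\Theta$ has a limit. With $F\coloneqq A+\Theta-\hat\Theta(\infty)$, we have
\[
\dot x=(F+S\Gamma_0)x,\qquad\dot S=-xx^\top.
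\]
Direct differentiation shows that $xx^\top+FS+SF^\top+S\Gamma_0S$ is constant. It tends to zero, so
\begin{equation}\label{eq:ric}
\dot S=FS+SF^\top+S\Gamma_0S.
\end{equation}
Hence $S(t)=\Phi(t)S(0)\Phi(t)^\top$, where $\Phi$ is the transition matrix of $F+\frac12S\Gamma_0$. In particular, $S$ has constant rank. Since $S$ is positive semidefinite and nonincreasing, its range $\mathcal X$ is constant as well, and $x(t)\in\mathcal X$ for all $t$. Applying \eqref{eq:ric} to a vector $b\in\ker S$ gives $SF^\top b=0$. Thus $\ker S$ is invariant under $F^\top$, and $\mathcal X$ is invariant under $F$.

Let $S_1,F_1,\Gamma_1$ be the compressions of $S,F,\Gamma_0$ to $\mathcal X$. They satisfy \eqref{eq:ric}, and $S_1,\Gamma_1\succ0$. The inverse $X\coloneqq S_1^{-1}$ obeys
\[
\dot X=-XF_1-F_1^\top X-\Gamma_1.
\]
If $F_1b=\mu b$ for a complex vector $b\ne0$, then
\[
\tfrac{d}{dt}\,b^*Xb=-2(\operatorname{Re}\mu)\,b^*Xb-b^*\Gamma_1b.
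\]
If $\operatorname{Re}\mu\ge0$, the positive function $b^*Xb$ would tend to $-\infty$. Therefore $F_1$ is Hurwitz. On $\mathcal X$ we have $\dot x=(F_1+S_1(t)\Gamma_1)x$ with $S_1(t)\to0$, and a quadratic Lyapunov function for $F_1$ proves exponential decay.
\end{proof}

The constants $C$ and $\lambda$ depend on the initial condition, and the estimate need not converge to $\Theta$.

\section{Case Study}
We compare three update laws analytically on Plant I. Fix a tuning and a primed initial condition.

Under the classical law with two estimated parameters, the proof of Theorem~\ref{thm:log} applies. The peaks of the state decay as $(\log t)^{-7/2}$, and switching off adaptation at any late time leaves an exponentially unstable loop. Changing $V$ or $\Gamma$ moves the open set of slow solutions but does not remove it.

Next, suppose that the stack in \eqref{eq:law} is empty until a time $t_1>0$, and from then on holds one integral $\mathcal Y_1$, taken over any window in $[0,t_1]$. By \eqref{eq:block}, the two rows of $\mathcal Y_1$ that correspond to $z_{00}$ in the first half of the plant are
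\[
\Big(\int a_+\,dt\Big)[\,1\ \ 2\,],\qquad\Big(\int a_-\,dt\Big)[\,1\ \ {-2}\,].
\]
The scalars $a_\pm$ do not vanish on $[0,t_1]$, so these rows are independent and $\Lambda\succ0$. By Theorem~\ref{thm:CB}, the state and the parameter error converge exponentially. The slow solution is thus informative on every time window, and a single recorded datum changes its convergence from logarithmic to exponential.

Finally, discard the knowledge of $B_1$ and $B_2$, and apply \eqref{eq:full} with $\Theta=\theta_1B_1+\theta_2B_2$. By Theorem~\ref{thm:full}, the state converges exponentially without a history stack, at the cost of estimating $n^2$ parameters.

\section{Conclusions}
The gap between the asymptotic and exponential guarantees in \cite{CB} reflects the behavior of the closed loop. For one fully actuated linear plant with two unknown parameters and a linear certainty-equivalence controller, the classical law converges logarithmically on an open set under every tuning. For another, it admits no rate under any standard tuning. One recorded datum restores exponential convergence from the primed states of the first plant, and the unstructured law \eqref{eq:full} does so for every fully actuated linear plant. We do not know whether an open set of non-exponential solutions can persist under all small perturbations of a linear plant, or occur for a linear plant with a single input.

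\begin{thebibliography}{99}
\bibitem{Parks} P.~C. Parks, ``Liapunov redesign of model reference adaptive control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~11, no.~3, 1966.

\bibitem{KKK} M.~Krsti\'c, I.~Kanellakopoulos, and P.~Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{Boffi} N.~M. Boffi, S.~Tu, and J.-J.~E. Slotine, ``Regret bounds for adaptive nonlinear control,'' in \emph{Proc. Learning for Dynamics and Control}, 2021.

\bibitem{Chowdhary} G.~Chowdhary and E.~Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.

\bibitem{Parikh} A.~Parikh, R.~Kamalapurkar, and W.~E. Dixon, ``Integral concurrent learning: Adaptive control with parameter convergence using finite excitation,'' \emph{Int. J. Adapt. Control Signal Process.}, vol.~33, no.~12, 2019.

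\bibitem{Song} Y.~Song, K.~Zhao, and M.~Krsti\'c, ``Adaptive control with exponential regulation in the absence of persistent excitation,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~5, 2017.

\bibitem{KKK20} I.~Karafyllis, M.~Kontorinaki, and M.~Krsti\'c, ``Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters,'' arXiv:1811.10833, 2018.

\bibitem{CB} M.~H. Cohen and C.~Belta, ``High order robust adaptive control barrier functions and exponentially stabilizing adaptive control Lyapunov functions,'' in \emph{Proc. American Control Conf.}, 2022, arXiv:2203.01999.

\bibitem{Krstic96} M.~Krsti\'c, ``Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~6, 1996.

\bibitem{Townley96} S.~Townley, ``Topological aspects of universal adaptive stabilization,'' \emph{SIAM J. Control Optim.}, vol.~34, no.~3, 1996.

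\bibitem{Mareels} I.~Mareels, S.~van Gils, J.~W. Polderman, and A.~Ilchmann, ``Asymptotic dynamics in adaptive gain control,'' in \emph{Advances in Control: Highlights of ECC'99}. Springer, 1999.

\bibitem{Townley99} S.~Townley, ``An example of a globally stabilizing adaptive controller with a generically destabilizing parameter estimate,'' \emph{IEEE Trans. Autom. Control}, vol.~44, no.~11, 1999.

\bibitem{Lamooki} G.~R. Rokni Lamooki, S.~Townley, and H.~M. Osinga, ``Bifurcations and limit dynamics in adaptive control systems,'' \emph{Int. J. Bifurcation and Chaos}, vol.~15, no.~5, 2005.

\bibitem{Jenkins} B.~M. Jenkins, A.~M. Annaswamy, E.~Lavretsky, and T.~E. Gibson, ``Convergence properties of adaptive systems and the definition of exponential stability,'' \emph{SIAM J. Control Optim.}, vol.~56, no.~4, 2018, arXiv:1511.03222.

\bibitem{Anderson} B.~D.~O. Anderson, ``Adaptive systems, lack of persistency of excitation and bursting phenomena,'' \emph{Automatica}, vol.~21, no.~3, 1985.

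\bibitem{May} R.~M. May and W.~J. Leonard, ``Nonlinear aspects of competition between three species,'' \emph{SIAM J. Appl. Math.}, vol.~29, no.~2, 1975.

\bibitem{Kohonen} T.~Kohonen and E.~Oja, ``Fast adaptive formation of orthogonalizing filters and associative memory in recurrent networks of neuron-like elements,'' \emph{Biological Cybernetics}, vol.~21, 1976.
\end{thebibliography}

\end{document}
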